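# Exact convergence exponents for least squares approximation of periodic signals with bounded derivatives from random samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares with a bound on the derivative is a basic method for recovering a signal from noisy random samples. With a fixed bound, it is known to miss the minimax rate by a power of the sample size in dimension $d\ge3$. This paper determines the best rate that can be reached by tuning the bound.

We consider periodic Lipschitz signals in dimension $d\ge 3$, observed at $n$ independent uniform points with standard Gaussian noise. Gradients are measured in the Euclidean norm. We prove that the optimally tuned fit has worst-case mean square error, at the sample points, equal to

$$n^{-2/5+o(1)}\quad(d=3),\qquad n^{-4/(3d)+o(1)}\quad(d\ge4).$$

Thus it attains the minimax exponent in dimensions three and four, and in no higher dimension. The main result is the upper bound. Its proof shows that the active constraints form, after a suitable conditioning, a weighted random spanning forest, so that the fit is a local average with a diffusive bandwidth.

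**MSC:** 62G08; 94A20; 60E15; 60D05

**Keywords:** Random sampling; Signals with bounded derivatives; Regularized least squares; Random spanning forests

## 1 Introduction

An analog signal is usually available only through finitely many noisy measurements, often taken at positions that the observer does not control. Two questions then arise: whether the samples determine the signal stably, and how accurately a given algorithm recovers it. For random samples, the first question was studied by Bass and Gröchenig [1] for bandlimited functions, and by Führ and Xian [2] for shift-invariant spaces. Yang and Tao [3] treated signals whose derivative is bounded by a multiple of their maximum. They also proposed to reconstruct such signals by least squares with a sup-norm penalty on discretized derivatives, and left the error analysis for future work.

This paper gives that analysis for the continuous form of their model. For a function $g$ on the torus $(\mathbb R/\mathbb Z)^d$, let $\operatorname{Lip}g$ be the essential supremum of the Euclidean norm of $\nabla g$. Fix $\gamma>0$ and put

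$$H_\gamma=\{f:\operatorname{Lip}f\le\gamma\}.$$

This class contains the periodic signals of maximum modulus one in the class of [3]. We observe $y_j=f(x_j)+\xi_j$, $j=1,\dots,n$, where the $x_j$ are uniform, the $\xi_j$ are standard Gaussian, and all are independent. The model is

$$\min_g\ \sum_{j=1}^n(g(x_j)-y_j)^2+\lambda\operatorname{Lip}g.\tag{1.1}$$

It differs from the numerical model of [3] in the periodicity, the choice of norm, and the absence of a spline discretization. We use its constrained form

$$\hat f_L\in\operatorname*{arg\,min}_{\operatorname{Lip}g\le L}\ \sum_{j=1}^n(g(x_j)-y_j)^2.\tag{1.2}$$

Each solution of (1.1) solves (1.2) for a data-dependent $L$. Conversely, for $L>0$, a solution of (1.2) solves (1.1) with $\lambda$ equal to its Lagrange multiplier. The values $\hat f_L(x_j)$ are unique, and the error is measured by $\|g\|_n^2=n^{-1}\sum_jg(x_j)^2$.

The minimax mean square error for Lipschitz signals has order $n^{-2/(d+2)}$ [4]. Birgé and Massart [5] showed that least squares over a large class can miss the minimax rate, and Kur et al. [6] asked whether this happens for Lipschitz functions. Schmidt-Hieber and Zamolodtchikov [7] proved optimal local rates for $d=1$. Recently Peng [8], for the uniform norm, and Wang [9], for the mean square error, answered the question on the cube for fixed $L$. By [9], the worst-case error has order $n^{-2/3}$, $\sqrt{(\log n)/n}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$, respectively. These results do not give the rate when $L$ grows with $n$, which is the question for a regularization parameter.

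Our aim is to find the best rate over all choices of the parameter. Let $L$ lie between a constant depending on $d,\gamma$ and $n^{1/d}\exp(-(\log n)^{2/3})$. For $d\ge4$ we prove

$$\sup_{f\in H_\gamma}\mathbb E\|\hat f_L-f\|_n^2=n^{o(1)}\Big(\frac1{Ln^{1/d}}+\frac{L^2}{n^{2/d}}\Big).\tag{1.3}$$

For $d=3$ we prove the upper bound with $(Ln^{-1/3})^{3/2}$ as the second term. For all $d\ge3$, taking the infimum over data-dependent choices $\hat L$, we obtain

$$\inf_{\hat L}\sup_{f\in H_\gamma}\mathbb E\|\hat f_{\hat L}-f\|_n^2=n^{-\min\{2/(d+2),\,4/(3d)\}+o(1)}.\tag{1.4}$$

The exponent is attained by $L=n^{1/15}$ for $d=3$ and by $L=n^{1/(3d)}$ for $d\ge4$. So a bound far above the true Lipschitz constant improves on $n^{-1/d}$ by a power of $n$ in every dimension $d\ge3$.

The difficulty lies in the upper bound. The fit follows the noise down to the spacing of the samples, and we must show that superposing a slowly varying signal on this fine structure has only a second-order cost. We do so by identifying a weighted spanning forest inside the law of the active constraints. To our knowledge this step is new.

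Several other ingredients have precedents. Localization through an invariance of the disorder combined with concentration is used for random surfaces by Dembin et al. [10], where dimension four is also critical; see also [11]. Our slope estimate is in the spirit of large-scale regularity for homogenization [12] and for random matching [13, 14]. It compares a solution with its translates by a De Giorgi truncation, as in [15]. Cone-shaped competitors appear in [7, 8], and lower bounds obtained by comparing the expected optimum at two signals appear in [9].

The paper is organized as follows. Section 2 fixes notation and introduces a measure-preserving displacement of the samples. Section 3 establishes three stability properties of the fit. Section 4.1 proves the upper bounds, and Section 4.2 shows that they are sharp. Section 5 lists some remaining questions.

## 2 Preliminaries

Throughout, $d\ge3$, $n$ is large, and

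$$N=n^{1/d},\qquad q=\min\{2,d/2\},\qquad K_n=\exp\big((\log n)^{2/3}\big).$$

Constants $c,C>0$ depend only on $d$ and $\gamma$. The symbol $\Lambda$ denotes a quantity $(\log n)^C$ that may increase from line to line; with a subscript it is fixed. An event has *overwhelming probability* if its complement has probability smaller than any fixed power of $1/n$, uniformly in the other parameters. The quantities whose expectations we take have polynomially bounded second moments, so such exceptional events are negligible.

We dilate the torus to $\mathbb T=(\mathbb R/N\mathbb Z)^d$, where the samples have density one. Write $|x-x'|$ for the distance on $\mathbb T$, and $\|w\|_2^2=n^{-1}\int_{\mathbb T}w^2$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\mathbb T$. It is convex, symmetric, and closed under maxima and minima. Set

$$m=L/N,\qquad \theta=f(\cdot/N)/m,\qquad v=\operatorname{Lip}\theta\le\gamma/L,\qquad u=u^\theta=\hat f_L(\cdot/N)/m.$$

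The fit commutes with the addition of constants, so we may assume that $\theta$ has a zero. Define

$$\mathcal J_g(w)=\sum_j\Big[(\xi_j+g(x_j))w(x_j)-\frac m2w(x_j)^2\Big],\qquad V(g)=\max_{w\in\mathcal L}\mathcal J_g(w).$$

Then $u$ maximizes $\mathcal J_{m\theta}$, and hence

$$\sum_j\big(\xi_j-m(u-\theta)(x_j)\big)(w-u)(x_j)\le0\qquad(w\in\mathcal L).\tag{2.1}$$

By truncation, we may take $m\|u\|_\infty\le\max_j|y_j|$.

All cubes have sides parallel to the axes. A cube $Q$ has center $x_Q$ and volume $|Q|$, and we put $Z_Q(w)=\sum_{x_j\in Q}\xi_jw(x_j)$. A length is *dyadic* if it equals $N2^{-k}$ for an integer $k\ge0$. A *grid* is a partition of $\mathbb T$ into congruent cubes.

**Lemma 2.1** *With overwhelming probability, $\max_j|\xi_j|\le\log n$, and for every cube $Q$ of side $s\in[1,N]$ and every Lipschitz function $\phi$,*

$$|Z_Q(\phi)|+\Big|\sum_{x_j\in Q}\phi(x_j)-\int_Q\phi\Big|\le\Lambda|Q|\Big(\operatorname{Lip}\phi+s^{-d/2}\inf_Q|\phi|\Big).\tag{2.2}$$

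*Moreover, for all $w\in\mathcal L$,*

$$\|w\|_n\le\Lambda(\|w\|_2+1),\qquad\|w\|_2\le\Lambda(\|w\|_n+1).\tag{2.3}$$

*Proof* For $\phi=1$, apply Bernstein's inequality to all boxes with corners on a lattice of mesh about $n^{-2}$. Any cube differs from such a box by a set covered by boundedly many lattice boxes of volume at most one. This gives (2.2) for constants.

For general $\phi$, subtract a value of smallest modulus and bisect $Q$ until the sides lie in $[1,2)$. The increments of the piecewise constant approximations at side $s'$ contribute at most $\Lambda|Q|(s')^{1-d/2}\operatorname{Lip}\phi$. These terms are summable because $d\ge3$. The remainder contributes at most $\Lambda|Q|\operatorname{Lip}\phi$.

Finally, cubes of a suitable side $\Lambda$ contain between $|Q|/2$ and $2|Q|$ samples, which gives (2.3). □

We use the following form of Talagrand's inequality. When applying it, we replace $\xi_j$ by zero if $|\xi_j|>\log n$.

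**Lemma 2.2** ([16, Theorem 1.4]) *Let $\omega_j$ be independent, and let $\mathcal F$ be a separable class of functions bounded by $U$. Put $S=\sup_{\Phi\in\mathcal F}\sum_j\Phi(\omega_j)$ and $\Sigma=\mathbb E\sup_{\Phi\in\mathcal F}\sum_j\Phi(\omega_j)^2$. Then, for $z\ge1$,*

$$\operatorname{Prob}\big(|S-\mathbb ES|>C(\sqrt{\Sigma z}+Uz)\big)\le Ce^{-z}.$$

We also use the following entropy bound [17]; compare [3, Proposition 2.1]. Modulo constants, the $1$-Lipschitz functions on a cube of side $r$ have a uniform $\beta$-net of cardinality $\exp(C(r/\beta)^d)$ for $\beta\le r$.

Fix a smooth, even function $\chi\ge0$ with integral one and compact support in $(-\frac12,\frac12)^d$, and let $\chi_R=R^{-d}\chi(\cdot/R)$. Given disjoint cubes of side $R\ge1$, a coordinate direction $\nu$, and numbers $t_Q\in[-1,1]$, put

$$a(x)=\sum_Qt_Q\,\chi\Big(\frac{x-x_Q}R\Big)\nu,\qquad g_t=\operatorname{div}a.$$

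Integration by parts gives

$$\int_Qg_tw=-t_Q|Q|\,\partial_\nu(w*\chi_R)(x_Q).\tag{2.4}$$

Write $t_j=t_Q$ if $x_j\in Q$, and $t_j=0$ if $x_j$ lies in none of the cubes. The next lemma trades the signal $g_t$ for a small displacement of the samples.

**Lemma 2.3** *There are two samples $(x_j^\pm,\xi_j^\pm)_j$, each distributed as $(x_j,\xi_j)_j$, in which no point enters or leaves a cube. When $\max_j|\xi_j|\le\log n$, they satisfy*

$$|x_j^\pm-x_j|\le\Lambda,\qquad|\xi_j^\pm\mp g_t(x_j^\pm)-\xi_j|\le\Lambda t_j^2R^{-2},\tag{2.5}$$

*and for any $w^+,w^-\in\mathcal L$ there is $w\in\mathcal L$ such that*

$$\Big|w(x_j)-\frac{w^+(x_j^+)+w^-(x_j^-)}2\Big|\le\beta_j\quad\text{for all }j.\tag{2.6}$$

*The $\beta_j$ do not depend on $w^\pm$, and $\mathbb E\sum_j\beta_j\le\Lambda\sum_Q|Q|t_Q^2$.*

*Proof* Let $\varphi$ be the standard Gaussian density, and consider the flow

$$\dot x=\xi a(x),\qquad\dot\xi=g_t(x).$$

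It preserves $\varphi(\xi)\,dx\,d\xi$, because $\operatorname{div}_x(\xi\varphi a)+\partial_\xi(\varphi g_t)=0$. Run it for the times $\pm1$. On $Q$ we have $|\nabla^ka|\le C|t_Q|R^{-k}$ for $k\le2$. This gives (2.5), and also $x_j^\pm=x_j\pm b_j+O(\Lambda t_j^2)$ with $b_j=\xi_ja(x_j)$.

Let $d_j$ be the distance from $x_j$ to the nearest other sample, and let $\bar w_j$ be the average in (2.6). Since

$$\tfrac12(|z+b|+|z-b|)\le|z|+\frac{|b|^2}{2|z|},$$

we obtain $|\bar w_i-\bar w_j|\le|x_i-x_j|+\beta_i+\beta_j$ with $\beta_j=\Lambda t_j^2(1+1/d_j)$. Therefore $w(x)=\min_j(\bar w_j+\beta_j+|x-x_j|)$ satisfies (2.6). The last claim follows from $\operatorname{Prob}(d_j<s\mid x_j)\le Cs^d$. □

## 3 Stability of the least squares fit

In this section, except in Lemma 3.2, we assume

$$N^{-1}\le m\le K_n^{-1},\qquad v\le\frac1{4\sqrt d}.\tag{3.1}$$

### 3.1 The fit to pure noise

We begin with a rough uniform bound.

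**Lemma 3.1** *With overwhelming probability, $\|u-\theta\|_\infty\le B:=\Lambda_0m^{-1/2}$.*

*Proof* Suppose that $u-\theta$ attains its maximum $b\ge B$ at $x_0$. Put

$$\phi=\big(u-\theta-b+\tfrac B4-\tfrac12|\cdot-x_0|\big)_+.$$

Then $u-\phi\in\mathcal L$. The function $\phi$ is $2$-Lipschitz and vanishes outside the ball of radius $B/2$ about $x_0$. It is at least $B/8$ on the ball of radius $B/16$, and $u-\theta\ge B/2$ on its support. Thus (2.1) and (2.2) give $cmB^{d+2}\le\Lambda B^d$, which is false if $\Lambda_0$ is large enough. The minimum is treated in the same way. □

For a grid of side $R$, write $\|t\|^2=n^{-1}\sum_Q|Q|t_Q^2$. For $A\ge1$, define

$$\mathcal L_A=\{w\in\mathcal L:\|w\|_2\le A,\ m\|w\|_\infty\le2\log n\},\qquad X(t,A)=\max_{w\in\mathcal L_A}\mathcal J_{g_t}(w).$$

**Lemma 3.2** *For $0<m\le1$,*

$$\mathbb EX(t,A)\le\mathbb EV(0)+\Lambda n\big(\|t\|^2+\|t\|_\infty\|t\|AR^{-2}\big)+m^{-1}.$$

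*Proof* By symmetry, $X(t,A)$ and $X(-t,A)$ have the same law. Let $w^\pm$ attain $X(\mp t,A)$ for the sample $(x^\pm,\xi^\pm)$. In the two objectives, replace $\xi_j^\pm\mp g_t(x_j^\pm)$ by $\xi_j$. By (2.3) and (2.5), this costs at most $\Lambda n\|t\|_\infty\|t\|AR^{-2}$.

By concavity, the average of the resulting objectives is at most $\sum_j(\xi_j\bar w_j-\frac m2\bar w_j^2)$. Take $w$ from (2.6), truncated so that $m\|w\|_\infty\le2\log n$. The last sum is then at most $\mathcal J_0(w)+\Lambda\sum_j\beta_j$. Now take expectations; the term $m^{-1}$ absorbs the exceptional event. □

**Proposition 3.3** *The fit $u^0$ to the zero signal satisfies $\mathbb E\|u^0\|_n^2\le\Lambda m^{q-2}$.*

*Proof* Write $u=u^0$, and fix a grid of dyadic side $R\in[1,m^{-1/2}]$. Let $t_Q$ range over $n^{-1}\mathbb Z\cap[-1,1]$, and $A$ over the powers of two in $[1,4N\log n]$. We first show that, with overwhelming probability,

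$$X(t,A)\le\mathbb EX(t,A)+\Lambda nAR^{-q}\quad\text{for all }t,A.\tag{3.2}$$

For $w\in\mathcal L_A$, let $\bar w$ be the function equal on each cube to the mean of $w$ there, and let $\Phi_w(x,\xi)=(\xi+g_t(x))w(x)-\frac m2w(x)^2$. Applying (2.2) to $1$ and $g_t$ on each cube gives

$$\Big|\sum_j\Phi_{\bar w}(x_j,\xi_j)-n\mathbb E\Phi_{\bar w}\Big|\le\Lambda nAR^{-q}.$$

The class $\{\Phi_w-\Phi_{\bar w}+\mathbb E\Phi_{\bar w}:w\in\mathcal L_A\}$ has $U\le\Lambda(R+A)$ and $\Sigma\le\Lambda nA^2$. Lemma 2.2 with $z=\Lambda nR^{-d}$ and a union bound prove (3.2).

Now choose the least $A\ge\|u\|_2$, and put $D_Q=\partial_\nu(u*\chi_R)(x_Q)$. By (2.2) and (2.4),

$$\sum_jg_t(x_j)u(x_j)=-\sum_Q|Q|t_QD_Q+O\big(\Lambda n\|t\|(R^{-1}+AR^{-2})\big).$$

The left side is at most $X(t,A)-V(0)$. Thus Lemma 3.2 and (3.2) give

$$-\frac1n\sum_Q|Q|t_QD_Q\le\frac{\mathbb EV(0)-V(0)}n+\Lambda_1\big(\|t\|^2+AR^{-q}+A^2R^{-4}\big).$$

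Choose $t_Q$ nearest to $-D_Q/(2\Lambda_1)$ and take expectations. Then average over translations of the grid and sum over $\nu$. With $\bar A^2=1+\mathbb E\|u\|_2^2$, we obtain

$$\mathbb E\|\nabla(u*\chi_R)\|_2^2\le\Lambda_2^2\big(\bar AR^{-q}+\bar A^2R^{-4}\big).\tag{3.3}$$

Let $R_*$ be the largest dyadic length not exceeding $m^{-1/2}$. For fixed $x$, Lemmas 2.1 and 3.1 show that $u*\chi_{R_*}(x)$ is within $\Lambda$ of $Y=\sum_j\chi_{R_*}(x-x_j)u(x_j)$. Given the points, $Y$ is odd in $\xi$. Also, $(mu(x_j))_j$ is the projection of $\xi$ onto a convex set, so it is a $1$-Lipschitz function of $\xi$. The Gaussian Poincaré inequality therefore gives $\mathbb EY^2\le Cm^{-2}R_*^{-d}\le Cm^{q-2}$.

Take a dyadic $R_0\asymp\Lambda_2\log n$, and set $u_R=u*\chi_{R_0}*\chi_{2R_0}*\dots*\chi_R$. Then

$$\|u-u_{R_0}\|_2\le CR_0,\qquad\|u_{2R}-u_R\|_2\le CR\|\nabla(u*\chi_R)\|_2,\qquad\|u_{R_*}\|_2\le\|u*\chi_{R_*}\|_2.$$

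Summing over dyadic $R$ and using (3.3), we find

$$\bar A\le\Lambda m^{q/2-1}+C\Lambda_2\sum_{R_0\le R\le R_*}\big(\bar A^{1/2}R^{1-q/2}+\bar A/R\big).$$

The terms $\bar A/R$ can be absorbed on the left. Hence $\bar A\le\Lambda m^{q/2-1}$, and (2.3) finishes the proof. □

### 3.2 The slope of the fit at large scales

We next show that the Lipschitz constraint is active only at short range. Let $\tau\ge2^{20}$ be dyadic, and let $\eta$ be the power of two with $\eta^{-20}\le\tau<(2/\eta)^{20}$. Put $r=\eta\tau$ and $h=\eta^2r/4$, so that $r\ge\eta^{-19}$. For a cube $Q$ of side $r$ and $\psi\in\mathcal L$, define

$$Z_Q^\circ(w)=Z_Q(w-w(x_Q)),\qquad M_Q(\psi)=\max\{Z_Q^\circ(w):w\in\mathcal L,\ |w-\psi|\le h\text{ on }Q\}.$$

Let $\mathcal E_Q(\psi)=\mathbb EM_Q(\psi)$, for deterministic $\psi$.

**Lemma 3.4**

(a) *For each $Q$, with overwhelming probability, $|M_Q(\psi)-\mathcal E_Q(\psi)|\le\Lambda\eta|Q|$ for all $\psi\in\mathcal L$.*

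(b) *If $\psi^\pm\in\mathcal L$ and $\psi=(\psi^++\psi^-)/2$, then*

$$2\mathcal E_Q(\psi)-\mathcal E_Q(\psi^+)-\mathcal E_Q(\psi^-)\ge|Q|\Big(\eta^{1/2}\big|\partial_\nu((\psi^+-\psi^-)*\chi_r)(x_Q)\big|-\Lambda\eta\Big).$$

(c) *Assume (2.2), and fix a grid of side $r$. If $\psi\in\mathcal L$ is within $C\tau$ of a $\frac12$-Lipschitz function $\psi_0$, then there is $p\in\mathcal L$ with $\|p-\psi\|_\infty\le Cr$ and $Z_Q^\circ(p)\ge M_Q(\psi)-\Lambda\eta|Q|$ for every cube of the grid.*

*Proof* By (2.2), $|Z_Q^\circ(w)|\le\Lambda|Q|\operatorname{Lip}w$. Moving $w$ towards $\psi$ therefore shows that

$$w\in\mathcal L,\quad|w-\psi|\le(1+\beta)h\text{ on }Q\quad\Longrightarrow\quad Z_Q^\circ(w)\le M_Q(\psi)+\Lambda\beta|Q|.\tag{3.4}$$

(a) By (3.4), it suffices to consider $\psi$ in an $\eta h$-net modulo constants. There is one with $\exp(C\eta^{-3d})$ elements. Apply Lemma 2.2 with $U=\Lambda r$, $\Sigma=\Lambda r^{d+2}$ and $z=\Lambda\eta^{-3d}$. The deviation is at most $\Lambda\eta^{8d-19}|Q|\le\Lambda\eta|Q|$.

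(b) We may assume $\psi^\pm(x_Q)=0$. Use Lemma 2.3 with the single cube $Q$ and $t=\pm\eta^{1/2}$. Let $w^\pm$ attain $M_Q(\psi^\pm)$ for the two displaced samples. On $Q$ we have $|w^\pm|\le Cr$ and $|g_t|\le C/r$. So (2.2) and (2.5) show that the two maxima equal

$$\sum_{x_j\in Q}\xi_jw^\pm(x_j^\pm)\pm\sum_{x_j\in Q}(g_t\psi^\pm)(x_j^\pm)+O(\Lambda\eta|Q|).$$

The averages $\bar w_j$ lie within $h+\Lambda$ of $\psi(x_j)$. Hence the function $w$ in (2.6) may be truncated between $\psi\pm(h+\Lambda)$. By (3.4), the two first sums add up to at most $2M_Q(\psi)+\Lambda\sum_j\beta_j+\Lambda\eta|Q|$. Taking expectations gives

$$\mathcal E_Q(\psi^+)+\mathcal E_Q(\psi^-)\le2\mathcal E_Q(\psi)+\int_Qg_t(\psi^+-\psi^-)+\Lambda\eta|Q|.$$

Now use (2.4) and choose the sign of $t$.

(c) Let $w_Q$ attain $M_Q(\psi)$, and put

$$\zeta_Q=\min\Big\{1,\frac{\operatorname{dist}(\cdot,Q^c)}{\eta r}\Big\},\qquad p_1=\psi+\sum_Q\zeta_Q(w_Q-\psi),\qquad p=(1-\eta)p_1+\eta\psi_0.$$

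Then $\operatorname{Lip}p_1\le1+\eta/4$, so $p\in\mathcal L$, and $\|p-\psi\|_\infty\le Cr$. On $Q$,

$$p-w_Q=\eta(\psi_0-p_1)-(1-\zeta_Q)(w_Q-\psi).$$

The first term is $2\eta$-Lipschitz. The second is $3$-Lipschitz, is bounded by $h$, and is supported on subcubes of side $\eta r$ with total volume at most $2d\eta|Q|$. By (2.2), each changes $Z_Q^\circ$ by at most $\Lambda\eta|Q|$. □

**Proposition 3.5** *With overwhelming probability,*

$$|u(x)-u(x')|\le\tfrac12|x-x'|+\Lambda\qquad\text{for all }x,x'\in\mathbb T.$$

*Proof* Let $\kappa(\tau)$ be the maximum of $(u(x+\tau\nu)-u(x))/\tau$ over all $x$ and all signed coordinate directions $\nu$. If $\kappa(\tau)\le1/(2\sqrt d)$, then the moving average of $u$ over cubes of side $\tau$ is $\frac12$-Lipschitz and lies within $\sqrt d\,\tau$ of $u$. It suffices to prove this inequality for some $\tau\le\Lambda$.

Take a dyadic $\tau_1\in[B\log n,2B\log n)$. Lemma 3.1 gives $\kappa(\tau_1)\le v+2/\log n$. We claim that, with overwhelming probability, for dyadic $2^{20}\le\tau<\tau_1$,

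$$\kappa(2\tau)\le\frac1{2\sqrt d}\quad\Longrightarrow\quad\kappa(\tau)\le\max\{v,\kappa(2\tau)\}+\Lambda_3\tau^{-1/80}.\tag{3.5}$$

Iterating down to $\tau\asymp(\Lambda_3\log n)^{80}$ then gives $\kappa(\tau)\le v+C/\log n$, as required. In proving (3.5) we may assume that $\eta$ is small, since $\kappa\le1$.

*Step 1: comparison with a translate.* Fix $\nu$, and put

$$w=u(\cdot+\tau\nu)-u,\qquad\bar w=w*\chi_r,\qquad k_0=\tau\max\{v,\kappa(2\tau)\}.$$

For $k_0\le k\le2\tau$, the function $\tilde u=u(\cdot+\tau\nu)-k$ is the fit for the points $\tilde x_j=x_j-\tau\nu$ and the signal $\tilde\theta=\theta(\cdot+\tau\nu)-k$. Let $\psi=(u+\tilde u)/2$. Fix a grid of side $r$ on which Lemma 3.4(a) holds for both samples. Let $p$ and $\tilde p$ be given by Lemma 3.4(c) for $\psi$ and the two samples.

Apply (2.1) with the competitors $\max(u,p)$ and $\min(\tilde u,\tilde p)$, and add. We get

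$$\sum_Q\Big[Z_Q((p-u)_+)-\tilde Z_Q((\tilde u-\tilde p)_+)+I_Q\Big]\le0,\tag{3.6}$$

where $\tilde Z_Q$ refers to the translated sample and

$$I_Q=m\sum_{\tilde x_j\in Q}\big[(\tilde u-\tilde\theta)(\tilde u-\tilde p)_+\big](\tilde x_j)-m\sum_{x_j\in Q}\big[(u-\theta)(p-u)_+\big](x_j).$$

On $Q$, both $p-u$ and $\tilde u-\tilde p$ equal $\frac12(\bar w(x_Q)-k)+O(r)$. Note also that $m(B+\tau)\tau\le\Lambda$. Take $\Delta=Cr$ with $C$ large. If $\bar w(x_Q)\le k-\Delta$, the bracket in (3.6) vanishes. If $k-\Delta<\bar w(x_Q)\le k+\Delta$, it is at least $-\Lambda|Q|$ by (2.2).

If $\bar w(x_Q)>k+\Delta$, the positive parts can be dropped. Freezing the functions at $x_Q$ and replacing the numbers of samples by $|Q|$ gives

$$I_Q\ge\tfrac m2|Q|\,(\bar w(x_Q)-k)(w(x_Q)-v\tau)-\Lambda\eta|Q|\ge-\Lambda\eta|Q|.$$

Replacing $Z_Q$ by $Z_Q^\circ$ costs at most $\Lambda\tau r^{d/2}\le\Lambda\eta|Q|$. Moreover, $Z_Q^\circ(u)\le M_Q(u)$, and likewise for $\tilde u$. By Lemma 3.4, the bracket is thus at least

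$$2\mathcal E_Q(\psi)-\mathcal E_Q(u)-\mathcal E_Q(\tilde u)-\Lambda\eta|Q|\ge|Q|\big(\eta^{1/2}|\partial_\nu\bar w(x_Q)|-\Lambda\eta\big).$$

By Fubini's theorem and Markov's inequality, with overwhelming probability Lemma 3.4(a) holds for all but a fraction $n^{-3}$ of the translates of the grid. Average over these translates, and write $S(k)=|\{\bar w>k\}|$. For all $k\ge k_0$ we obtain

$$\int_{\{\bar w>k+\Delta\}}|\partial_\nu\bar w|\le\Lambda\eta^{1/2}S(k+\Delta)+\Lambda\eta^{-1/2}\big(S(k-\Delta)-S(k+\Delta)\big)+2n^{-2}.\tag{3.7}$$

For $k>2\tau$ this is trivial, since $|w|\le\tau$.

*Step 2: decay of the level sets.* We have $\bar w(x)+\bar w(x+\tau\nu)\le2\tau\kappa(2\tau)\le2k_0$. So $(\bar w-k-\Delta)_+$ vanishes at one end of every segment $[x,x+\tau\nu]$. Consequently,

$$\int(\bar w-k-\Delta)_+\le\tau\int_{\{\bar w>k+\Delta\}}|\partial_\nu\bar w|.$$

Suppose that $S(k-\Delta)\ge1$. One possibility is that $S(k+\Delta)\le(1-\eta^{3/4})S(k-\Delta)$. Otherwise, (3.7) bounds the last display by $\Lambda\eta^{1/4}\tau S(k-\Delta)$, and hence

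$$S(k+\Delta+2\Lambda\eta^{1/4}\tau)\le\tfrac12S(k-\Delta).$$

In either case $\log S$ decreases at a rate of at least $(\Lambda\eta^{1/4}\tau)^{-1}$, because $\Delta=C\eta\tau$. Since $S\le n$, we reach $S(k)<1$ at some $k\le k_0+\Lambda\eta^{1/4}\tau$. As $\bar w$ is $2$-Lipschitz and $|w-\bar w|\le Cr$, it follows that $\max w\le k_0+\Lambda\eta^{1/4}\tau$. This proves (3.5). □

### 3.3 The forest of active constraints

Write $u_j=u(x_j)$. The *slack* of an ordered pair $e=(i,j)$ of distinct indices is

$$\sigma_e=|x_i-x_j|-u_i+u_j\ge0.$$

The pair is *tight* if $\sigma_e=0$. Let $F$ be the graph of tight pairs on $\{1,\dots,n\}$. Its components, with orientations ignored, are called *clusters*. Let $P$ be the matrix that averages a vector over each cluster.

For a forest $F$, let $\mu_F$ be Lebesgue measure in $x=(x_j)_j$ and in one value of $u$ per component, carried by the set $\{\sigma_e=0,\ e\in F\}$. Equivalently, $\mu_F$ is $dx\,du$ multiplied by the Dirac densities at zero of the $\sigma_e$, $e\in F$.

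**Lemma 3.6** *Almost surely, $F$ is a forest, no index is both the first entry of a tight pair and the second entry of another, and there are $\pi_e>0$, $e\in F$, such that*

$$\xi_j=m(u_j-\theta(x_j))+\sum_{e=(j,\cdot)\in F}\pi_e-\sum_{e=(\cdot,j)\in F}\pi_e.\tag{3.8}$$

*With $\xi_j$ given by (3.8), the law of $(F,x,u,\pi)$ is proportional to*

$$\prod_{\text{clusters }\mathcal C}(m|\mathcal C|)\ \prod_j\varphi(\xi_j)\ \prod_{e\notin F}\mathbf 1_{\{\sigma_e>0\}}\ d\mu_F\prod_{e\in F}d\pi_e.\tag{3.9}$$

*Near almost every data vector, the map $y\mapsto(mu_j)_j$ is affine with linear part $P$.*

*Proof* A cycle in $F$ forces a signed sum of the side lengths of a polygon to vanish. As a function of one vertex, this sum has nonzero gradient almost everywhere. So cycles have probability zero. If $(i,j)$ and $(j,k)$ are tight, then so is $(i,k)$, which creates a cycle.

Equation (3.8) with $\pi_e\ge0$ is the Karush–Kuhn–Tucker condition. For fixed $x$ and $F$, it is an affine map from $\pi$ and one value of $u$ per cluster to $\xi$. On a cluster $\mathcal C$, its matrix consists of the column $m\mathbf 1$ and the incidence matrix of a tree, so its determinant is $\pm m|\mathcal C|$. As $F$ varies, the images of the regions where $\pi>0$ and the other slacks are positive are disjoint open sets covering almost all of $\mathbb R^n$. This proves (3.9). Averaging (3.8) over a cluster eliminates $\pi$ and gives the last claim. □

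The first factor in (3.9) is the weight of a rooted spanning forest. To use it, we need many pairs whose slacks can be varied independently.

By Lemma 2.1 and Proposition 3.5, there is $\ell=\Lambda$ such that, with overwhelming probability, every unit ball contains at most $\ell$ samples and every pair with slack at most one has length at most $\ell$. Put

$$b=\lceil C\log\log n\rceil,\qquad\rho=(b+2)(\ell+1),\qquad M=\lceil C'\ell\rho^d\rceil.$$

The constants are chosen so that, on this event, balls of radius $20\rho$ contain at most $M$ samples, and so that $2^b>M$. Further, put

$$\rho_*=\rho M^2(\log n)^3,\qquad\alpha=e^{-\sqrt{\log n}},\qquad G=\alpha^{-2b},$$

and choose $\delta\in[\frac1{2K_n},\frac1{K_n}]$ with $N/\delta$ an integer. Then $\rho,M,\rho_*\le\Lambda$ and $G=K_n^{o(1)}$.

Partition the range of each scalar coordinate of $(x_j,u_j)_j$ into intervals of length $\delta$, using independent uniform shifts. The *cell* is the product of the intervals containing the actual values. Let $\Gamma$ be the set of pairs whose slack at the center of the cell is at most $(\sqrt d+2)\delta$. Then $F\subset\Gamma$. Throughout the cell, pairs in $\Gamma$ have slack at most $C\delta$, and all other pairs have positive slack.

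Call $e\in\Gamma$ *admissible* if there is a set $T$ of at most $M$ indices with the following properties, all evaluated at the center of the cell:

- $T$ contains both ends of $e$, and its points lie within distance $\rho$ of the first end.
- The set $E$ of pairs in $\Gamma$ that meet $T$ consists of pairs with lengths in $[\alpha/2,\ell+1]$.
- The Jacobian matrix of $(\sigma_{e'})_{e'\in E}$ with respect to $(x_j)_{j\in T}$ has a right inverse of norm at most $G$.

For each admissible pair we fix one such $T$, depending only on the cell.

A *defect* is one of the following configurations of samples:

1. two points at distance less than $\alpha$;
2. a triangle with an angle whose sine is less than $\alpha$;
3. a polygon with between $3$ and $2b+2$ distinct vertices, containing no defect of the first two kinds, for which some signed sum of the side lengths has modulus at most $\delta^{1/2}$.

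**Lemma 3.7** *With overwhelming probability, no ball of radius $2\rho_*$ contains $\log n$ defects with disjoint index sets. Moreover, for all shifts, a tight pair is admissible if the ball of radius $3\rho$ about its first end contains no defect.*

*Proof* In a fixed ball of radius $3\rho_*$, the expected number of defects of the first two kinds is at most $\Lambda\alpha$. For the third kind, fix all vertices except one, $x$, with neighbors $x'$ and $x''$. Along a ray from $x'$, the function $|x-x'|\pm|x-x''|$ is nondecreasing. Its derivative is at least $\alpha^2/2$ wherever the angle at $x$ has sine at least $\alpha$. Hence $x$ is confined to a set of volume at most $\Lambda\delta^{1/2}\alpha^{-2}$, and the expected number of these defects is at most $\exp(C(\log\log n)^2)\delta^{1/2}\alpha^{-2}$.

The total is at most $\alpha^{1/2}$. By independence, $\log n$ disjoint defects occur with probability at most $\alpha^{(\log n)/2}$. A union bound over a net of centers proves the first claim.

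Let $e$ be as in the second claim. A cycle of $\Gamma$ near $e$ with at most $2b+2$ edges would give a defect. Hence the vertices within graph distance $b$ of the ends of $e$ span a tree in $\Gamma$. Regard both ends as having depth zero.

Call vertices of depth $b$ *rigid*. Inductively, call a vertex of smaller depth rigid if it has at least two rigid children, and *flexible* otherwise. If an end of $e$ were rigid, there would be $2^b>M$ samples within distance $\rho$ of it. So both ends are flexible. Let $T$ consist of the vertices joined to them through flexible vertices.

Assign $e$ to its second end. Assign to each other vertex of $T$ of positive depth the edge to its parent. Also assign to each vertex of $T$ the edge to its rigid child, if it has one. Every pair in $E$ is assigned exactly once, and each vertex receives at most two.

The gradients of the corresponding slacks with respect to that vertex are unit vectors, and the angle between two of them has sine at least $\alpha/2$. We can therefore realize any prescribed rates of change $\dot\sigma$ by moving the vertices of $T$ in order of depth, beginning with the first end. At each step,

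$$|\dot x_j|\le C\alpha^{-1}\big(\|\dot\sigma\|_\infty+|\dot x_{\text{parent}}|\big),$$

where the first end counts as the parent of the second. This gives a right inverse of norm at most $\sqrt M(C/\alpha)^{b+1}\le G$. □

**Proposition 3.8** *With overwhelming probability, every cluster has diameter at most $K_n^{2/3}m^{-1/2}$ in $\mathbb T$.*

*Proof* Mark each ordered pair independently with probability $1/(2M^2)$. Call a pair *chosen* if it is marked and admissible, and no other marked pair has both points within $10\rho$ of its first end. Distances here are taken at the center of the cell. Denote the chosen pairs by $e_k$, and their associated sets by $T_k$ and $E_k$. These depend only on the cell and the marks. The $T_k$ are disjoint, and no pair of $\Gamma$ joins two of them.

*Step 1: the conditional law.* Let $\Pi_k$ be the orthogonal projection onto the kernel of the Jacobian matrix in the definition of admissibility. Keeping $u$ and the other points fixed, consider

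$$\Psi_k:\ x_{T_k}\longmapsto\big((\sigma_e)_{e\in E_k},\ \Pi_kx_{T_k}\big).$$

At the center of the cell, its differential has an inverse of norm at most $G+1$. Across the cell, the differential changes by at most $\Lambda\delta/\alpha=o(1/(GM))$. Thus $\Psi_k$ is a change of coordinates on the cell, $\|D\Psi_k^{-1}\|\le3G$, and its Jacobian determinant varies by a factor of at most two.

Condition on the following data:

- the shifts, the marks, the cell, and the vector $u$;
- the points outside $\bigcup_kT_k$;
- the forest $F'=F\setminus\{e_1,e_2,\dots\}$ and the multipliers on $F'$;
- for each $k$, all components of $\Psi_k$ except $\sigma_{e_k}$.

For each $k$ one variable remains. Either $e_k\notin F$ and the variable is $\sigma_{e_k}>0$, or $e_k\in F$ and it is $\pi_{e_k}>0$.

Every other slack is now either fixed or positive throughout the cell. By (3.8), the $k$th variable affects $\xi_j$ only for $j\in T_k$. So, apart from its first factor and the requirement that $F$ be a forest, (3.9) is a product over $k$. Let $J_k(\sigma)$ be the absolute Jacobian determinant of $\Psi_k^{-1}$ at $\sigma_{e_k}=\sigma$, set to zero outside the image of the cell. Write $\xi_j(\sigma,\pi)$ for (3.8) with $\sigma_{e_k}=\sigma$ and $\pi_{e_k}=\pi$. The weights of the two alternatives are

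$$W_k^{\rm out}=\int_0^\infty J_k(\sigma)\prod_{j\in T_k}\varphi(\xi_j(\sigma,0))\,d\sigma,\qquad W_k^{\rm in}=J_k(0)\int_0^\infty\prod_{j\in T_k}\varphi(\xi_j(0,\pi))\,d\pi.$$

Call $e_k$ *light* if $W_k^{\rm out}>0$ and $c_k:=W_k^{\rm in}/W_k^{\rm out}\le K_n^{7/6}$. Lightness is determined by the conditioning. Condition further on which of the non-light chosen pairs belong to $F$, and call the resulting $\sigma$-field $\mathcal G$.

Then $F_0=F\setminus\{\text{light pairs}\}$ is $\mathcal G$-measurable. Given $\mathcal G$, the forest $F$ is obtained by adding light pairs to $F_0$ without creating a cycle, with probability proportional to

$$\prod_{\text{light }e_k\in F}c_k\prod_{\text{clusters }\mathcal C}(m|\mathcal C|).\tag{3.10}$$

*Step 2: the components of $F_0$ are small.* Fix data for which the preceding events of overwhelming probability hold. Only the marks and the shifts are now random. Call a pair *deep* if every coordinate of every sample within $2\rho$ of its first end is at least $\delta/(4dM)$ from the ends of its interval.

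We claim that a chosen pair $e_k=(i,j)$ that is tight and deep is light. Since $\|D\Psi_k^{-1}\|\le3G$, the curve parametrized by $\sigma_{e_k}$ stays in the cell for $0\le\sigma_{e_k}\le\delta/(12dMG)$. By Lemma 3.6, all tight pairs at $i$ are outgoing and all those at $j$ are incoming. Since $mB\le1$, (3.8) gives

$$-1\le\xi_i(0,0)\le\log n,\qquad-\log n\le\xi_j(0,0)\le1.$$

The other values $\xi_l(0,0)$ are the actual noise values. Along the curve, each $\xi_l(\sigma,0)$ changes by at most $C\delta$, so the product of Gaussian densities changes by a factor of at most two. For $z\ge-1$ and $z'\le1$ we also have

$$\int_0^\infty\varphi(z+\pi)\varphi(z'-\pi)\,d\pi\le C\varphi(z)\varphi(z').$$

Thus $c_k\le CMG/\delta\le K_n^{7/6}$, which proves the claim.

Now consider a path in $F$ whose ends are more than $\rho_*$ apart. Its steps have length at most $\ell$. It therefore contains at least $cM^2(\log n)^3$ pairs at mutual distances at least $50\rho$, all within distance $\rho_*+\ell$ of its starting point. By Lemma 3.7, all but $\log n$ of them are admissible for all shifts.

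For each of these pairs, consider the event that it is marked, that it is deep, and that no other marked pair has both points within $11\rho$ of its first end. These events are independent, and each has probability at least $1/(8M^2)$. If one occurs, the path contains a light pair. Hence the path survives in $F_0$ with probability at most $\exp(-c(\log n)^3)$.

A forest contains at most $n^2$ paths. So, with overwhelming probability, all components of $F_0$ have diameter at most $\rho_*+1$ when measured at the center of the cell. This event is $\mathcal G$-measurable, and we work on it from now on.

*Step 3: decay of the resolvent.* Let $\mathcal V\subset\mathbb R^n$ consist of the vectors constant on components of $F_0$, and let $P_0$ be the orthogonal projection onto $\mathcal V$. Let $\mathcal A$ be the symmetric operator on $\mathcal V$ with quadratic form

$$\langle w,\mathcal Aw\rangle=\sum_{\text{light }e_k=(i,j)}c_k(w_i-w_j)^2.$$

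We use the matrix-forest theorem [18]. It states that if a graph has weighted Laplacian $\mathsf L$ and positive diagonal mass matrix $\mathsf M$, then

$$(\mathsf L+\mathsf M)^{-1}_{ij}=\mathbb E\Big[\frac{\mathbf 1\{i,j\text{ lie in the same tree}\}}{\text{mass of the tree of }i}\Big].$$

Here spanning forests are weighted by the product of their edge weights and the masses of their trees. Contract each component of $F_0$ to a vertex whose mass is $m$ times its cardinality. Then (3.10) gives

$$\mathbb E[P\mid\mathcal G]=m(m+\mathcal A)^{-1}P_0.\tag{3.11}$$

We estimate this matrix by the method of Combes and Thomas [19]. Fix $i$, and put $\omega=m^{1/2}K_n^{-7/12}/(3\rho_*)$. Let $\phi_j$ be $\omega$ times the distance from the $i$th point to the $F_0$-component of $j$, measured at the center of the cell. Then $\phi\in\mathcal V$, and $\phi$ changes by at most $2\omega\rho_*\le1$ across a light pair. For such a pair $(j,l)$,

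$$(e^{\phi_j}w_j-e^{\phi_l}w_l)(e^{-\phi_j}w_j-e^{-\phi_l}w_l)\ge-(w_j^2+w_l^2)(\phi_j-\phi_l)^2.$$

The light pairs are disjoint and have $c_k\le K_n^{7/6}$. It follows that

$$\langle w,e^\phi(m+\mathcal A)e^{-\phi}w\rangle\ge\tfrac m2|w|^2\qquad(w\in\mathcal V).$$

Hence $e^\phi m(m+\mathcal A)^{-1}e^{-\phi}$ has norm at most two. Since $\phi_i=0$, (3.11) gives $\mathbb E[P_{ji}\mid\mathcal G]\le2e^{-\phi_j}$.

If $i$ and $j$ lie in the same cluster, then $P_{ji}\ge1/n$. So this happens with conditional probability at most $2ne^{-\phi_j}$. For points at distance at least $\frac12K_n^{2/3}m^{-1/2}$ at the center of the cell, we have $\phi_j\ge K_n^{1/12}/\Lambda\ge(\log n)^2$. A union bound over $i$ and $j$ completes the proof. □

## 4 Approximation error and the choice of the parameter

### 4.1 Upper bounds

We return to the unit torus. Put $L_0=\max\{1,4\sqrt d\,\gamma\}$, and let $\hat z_L$ solve (1.2) with $y_j$ replaced by $\xi_j$. The main theorem says that the fit splits into the signal, the fit to pure noise, and a uniformly small remainder.

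**Theorem 4.1** *Let $d\ge3$, $f\in H_\gamma$ and $L_0\le L\le n^{1/d}/K_n$. Then, with overwhelming probability,*

$$\max_j\big|\hat f_L(x_j)-f(x_j)-\hat z_L(x_j)\big|\le C K_n^{2/3}(Ln^{1/d})^{-1/2}.\tag{4.1}$$

*Moreover, for every measurable choice of the minimizer and all large $n$,*

$$\mathbb E\|\hat f_L-f\|_n^2+\mathbb E\|\hat f_L-f\|_{L_2}^2\le K_n^2\Big(\frac1{Ln^{1/d}}+\Big(\frac L{n^{1/d}}\Big)^{\min\{2,d/2\}}\Big).\tag{4.2}$$

*Proof* For $0\le s\le1$, the signal $s\theta$ satisfies (3.1). Let $P_s$ be its cluster averaging matrix, with the same points and noise for all $s$. At the sample points, $s\mapsto u^{s\theta}$ is Lipschitz. By Lemma 3.6 and Fubini's theorem, its derivative is $P_s\theta$ for almost every $s$. Hence, almost surely,

$$u^\theta-u^0-\theta=\int_0^1(P_s-I)\theta\,ds\qquad\text{at the sample points}.$$

Each entry of $(P_s-I)\theta$ is at most $v$ times the diameter of a cluster. By Proposition 3.8 and Markov's inequality, with overwhelming probability all clusters have diameter at most $K_n^{2/3}m^{-1/2}$, except for a set of $s$ of measure at most $n^{-2}$. On that set the diameters are at most $\sqrt dN$. Thus every entry of the left side has modulus at most $2vK_n^{2/3}m^{-1/2}$. Multiplying by $m$ proves (4.1), because $vm^{1/2}\le\gamma(LN)^{-1/2}$.

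Proposition 3.3 gives $\mathbb E\|\hat z_L\|_n^2\le\Lambda m^q$. Together with (4.1), this bounds the first term of (4.2). For the second, apply (2.3) to $(u-\theta)/2$ and use $m^2\le m^q$. □

### 4.2 Lower bounds and optimal tuning

A small $L$ fails to reproduce an oscillating signal, while a large $L$ fits too much noise.

**Lemma 4.2**

(a) *There is $\Lambda_4$ with the following property. For each dyadic $R\in[N^{1/3}/2,N^{1/2}]$ there is $f\in H_\gamma$ such that, with overwhelming probability,*

$$\|\hat f_L-f\|_n^2\ge cR^2/N^2\qquad\text{for all }0\le L\le N/(\Lambda_4R^2).$$

(b) *Let $f\in H_\gamma$ and $2\gamma\le L_1\le N$. With probability at least $c$, we have $\|\hat f_L-f\|_n\ge cL_1/N$ for all $L\ge L_1$.*

*Proof* We work on $\mathbb T$.

(a) On a grid of side $R$, take all $t_Q$ equal to $t=c_0R^2/N$. Let $g=g_t$ and $f=g(N\cdot)$. For small $c_0\le\frac12$ we have $f\in H_\gamma$, and

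$$\|g\|_2\asymp\|g\|_\infty\asymp t/R\asymp R/N.$$

For $0\le m\le1/(\Lambda_4R^2)$, put

$$W_m(g)=\max_{\operatorname{Lip}\phi\le m}\sum_j\big[(\xi_j+g(x_j))\phi(x_j)-\tfrac12\phi(x_j)^2\big].$$

This equals $mV(g)$ when $m>0$. Write $\langle\cdot,\cdot\rangle_n$ for the inner product of $\|\cdot\|_n$. The maximizer $\phi$ of $W_m(2g)$ satisfies $\|\phi\|_n^2\le\langle\xi+2g,\phi\rangle_n$. By (2.2),

$$\|\phi\|_n\le\Lambda(m^{1/2}+n^{-1/2}+\|g\|_\infty)\le\Lambda/R.$$

So, with overwhelming probability, we may take $\phi/m\in\mathcal L_A$ with $A=\Lambda/(mR)$. Lemma 3.2 now gives

$$\mathbb EW_m(2g)\le\mathbb EW_m(0)+\Lambda nt^2(m+R^{-3})+2.$$

Also $\mathbb EW_m(g)\ge\mathbb EW_m(0)$, because $g\mapsto\mathbb EW_m(g)$ is convex and even. If $\Lambda_4$ is large enough, it follows that

$$\mathbb EW_m(2g)-\mathbb EW_m(g)\le o(n\|g\|_2^2).$$

The maxima may be restricted to $\|\phi\|_\infty\le2\log n$. Lemma 2.2 then shows that they are within $\Lambda\sqrt n$ of their expectations. This holds simultaneously for all $m$: use a net of mesh $n^{-2}$, and note that contracting $\phi$ towards a constant makes $W_m$ Lipschitz in $m$ with constant $\Lambda nN$. Since $d\ge3$, we have $\Lambda\sqrt n=o(nR^2/N^2)$.

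Therefore the maximizer $\phi$ of $W_m(g)$, which is the fit, satisfies

$$n\langle g,\phi\rangle_n\le W_m(2g)-W_m(g)\le o(n\|g\|_2^2).$$

By Hoeffding's inequality, $\|g\|_n^2\ge\frac12\|g\|_2^2$. Hence $\|\phi-g\|_n^2\ge\|g\|_n^2-2\langle g,\phi\rangle_n\ge cR^2/N^2$.

(b) Let $m_1=L_1/N$ and $r_j=\min\{d_j/2,1\}$. For a small constant $c_1\le\frac12$, put

$$\phi=c_1m_1\sum_j\operatorname{sgn}(\xi_j)\,(r_j-|\cdot-x_j|)_+.$$

The summands have disjoint supports, so $f(\cdot/N)+\phi$ is feasible for every $L\ge L_1$. The average $n^{-1}\sum_j|\xi_j|r_j$ has expectation at least $c$ and a bounded second moment. So it is at least $c/2$ with probability bounded below. On that event, intersected with $\{\|\xi\|_n\le2\}$,

$$4\|\hat f_L-f\|_n\ge\|\xi\|_n^2-\|\xi-(\hat f_L-f)\|_n^2\ge\|\xi\|_n^2-\|\xi-\phi\|_n^2\ge cc_1m_1-c_1^2m_1^2.$$

Taking $c_1$ small finishes the proof. □

**Theorem 4.3** *Let $d\ge3$.*

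(a) *If $d\ge4$, then (1.3) holds uniformly for $L_0\le L\le n^{1/d}/K_n$.*

(b) *With the infimum taken over all measurable functions $\hat L\ge0$ of the data,*

$$\inf_{\hat L}\sup_{f\in H_\gamma}\mathbb E\|\hat f_{\hat L}-f\|_n^2=\begin{cases}n^{-2/5+o(1)},&d=3,\\ n^{-4/(3d)+o(1)},&d\ge4.\end{cases}$$

*These exponents are attained by $L=n^{1/15}$ and $L=n^{1/(3d)}$, respectively. For $d\ge4$, the lower bound also holds when $\hat L$ may depend on $f$.*

*Proof* The upper bounds follow from (4.2).

For the lower bound in (a), Lemma 4.2(b) gives the term $L^2/N^2$. If $L>N^{1/3}/\Lambda_4$, this term is at least $1/(\Lambda_4^3LN)$. Otherwise, apply Lemma 4.2(a) with the largest dyadic $R\le(N/(\Lambda_4L))^{1/2}$. This gives a risk of at least $c/(\Lambda_4LN)$.

For (b), take a dyadic $R\in[N^{1/3}/2,N^{1/3}]$ and $L_1=N/(\Lambda_4R^2)$. The two parts of Lemma 4.2 give a single $f\in H_\gamma$ such that, with probability bounded below,

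$$\inf_{L\ge0}\|\hat f_L-f\|_n^2\ge N^{-4/3}/\Lambda.$$

This settles $d\ge4$.

For $d=3$ we use Stone's lower bound [4]: every estimator has $L_2$ error at least $cn^{-1/(d+2)}$, with probability bounded below, at some $\gamma$-Lipschitz signal. Its proof uses bumps supported inside the cube, so it applies to $H_\gamma$. Project $\hat f_{\hat L}$ onto $H_\gamma$ in the seminorm $\|\cdot\|_n$. By (2.3), with overwhelming probability the projection has $L_2$ error at most $\Lambda(\|\hat f_{\hat L}-f\|_n+N^{-1})$. Since $N^{-1}=n^{-1/3}$, the worst-case risk is at least $n^{-2/5}/\Lambda$. □

We remark that $4/(3d)=2/(d+2)$ at $d=4$, and that $4/(3d)$ is the smaller number for $d\ge5$. Since every solution of (1.1) is some $\hat f_L$, no choice of $\lambda$ reaches the minimax exponent when $d\ge5$.

## 5 Conclusion and future work

For periodic Lipschitz signals, uniform random samples and Gaussian noise in dimension $d\ge3$, we have found the best convergence exponent of least squares with a bound on the gradient. It is $\min\{2/(d+2),4/(3d)\}$, and it is attained by an explicit bound that grows with the sample size. The proof also describes how the method smooths. In the range of Theorem 4.1, it averages over clusters of diameter at most $n^{o(1)}(Ln^{1/d})^{-1/2}$ on the unit torus.

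Several questions are not settled here. We do not know whether the factor $n^{o(1)}$ can be removed in dimensions three and four. Our upper bound for the penalized form (1.1) uses a data-dependent $\lambda$. The arguments also rely on translation invariance and on the smoothness of the Euclidean norm. It would be of interest to treat domains with boundary, other noise distributions, and the wavelet frame discretization of [3].
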